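# Pumping Energy with Signs: The Sharp Noise-Free Floor of Block Adaptive Signum

Claude

*Autonomous unpublished manuscript*

## Abstract

Block Adaptive Signum (BAS) multiplies the sign of each momentum block by a scale computed from Euclidean norms. We show that this pairing lets momentum **create energy**, even with exact gradients, and we determine the worst-case cost for every block partition. We study the recursion without bias correction or weight decay, with constant stepsize $\eta$, $1/2\le\beta_1\le\beta_2$, and $1-\beta_2\asymp1-\beta_1$. Suppose there are $N$ blocks, $d\ge3$ parameters, and a stabilizer $\epsilon\le cL\eta$. Over $L$-smooth objectives bounded below, the worst long-run average of $\|\nabla f\|_1$ has order
$$\frac{L\eta d}{1-\beta_1}\Big((1-\beta_1)^2+1-\frac Nd\Big)^{1/6}.$$
To match Adam's floor up to a constant, BAS must therefore keep all but an $\mathcal O((1-\beta_1)^2)$ fraction of Adam's second moments. Computing the scale from the $\ell_1$ norm recovers Adam's bound for every partition, and on a single block only multiples of that norm do so. For $\beta_1$ close to one, we also construct a two-dimensional strongly convex quadratic on which BAS, from suitable initial moments, cycles under hyperparameters for which Adam converges.

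## 1. Introduction

Adam stores one second moment per parameter, and many recent optimizers try to store fewer. BAS (Zhou et al., 2026) keeps one per block and moves each block along the sign of its momentum. With singleton blocks it is Adam. Its authors report that much coarser partitions train language models equally well with Adam's hyperparameters, and they leave open whether this transfer can be guaranteed.

Their convergence theorem has two error terms that pull $\beta_1$ in opposite directions. The noise term scales with $\sqrt{1-\beta_1}$. The other term scales with $\eta/(1-\beta_1)$ and remains when gradients are exact. It comes from treating momentum as a stale gradient. For Adam, an energy argument avoids that treatment (Barakat & Bianchi, 2020), which suggests that the term might be an artifact of the proof.

We show that BAS really incurs it. The sign is the gradient of the $\ell_1$ norm, whereas the scale uses the $\ell_2$ norm. When the momentum travels around a loop, the update does net work proportional to $\oint\|m\|_2\,\mathrm d\|m\|_1$. This integral vanishes for a singleton block and can have either sign for any larger block. Table 1 shows the consequences.

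*Table 1.* **Worst-case long-run average of $\|\nabla f\|_1$.** Here $\delta=1-\beta_1$, $d\ge3$, $\epsilon\le cL\eta$, and Assumptions 3.1–3.2 hold. In the last row $\delta$ is small and constants depend on the norm $\rho$.

| Norm in the scale | Second moments stored | Floor |
|---|---|---|
| Euclidean | $d$ (Adam) | $\Theta(L\eta d\,\delta^{-2/3})$ |
| Euclidean | $N$ | $\Theta\big(L\eta d\,\delta^{-1}(\delta^2+1-N/d)^{1/6}\big)$ |
| Euclidean | $N\le d/2$ | $\Theta(L\eta d\,\delta^{-1})$ |
| Normalized $\ell_1$ | any $N$ | $\mathcal O(L\eta d\,\delta^{-2/3})$ |
| Any $\rho$ not proportional to $\ell_1$ | $1$ | $\Omega_\rho(L\eta\,\delta^{-1})$ |

Our contributions, all for exact gradients and the hyperparameter range above, are the following.

- **A Sharp Law for Every Partition:** We prove matching upper and lower bounds on the floor. The upper bound needs no bounded-gradient assumption and has no $1/\epsilon$ factor. In the lower bound, BAS starts from zero moments and its loss tends to $+\infty$.
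- **Uniqueness of $\ell_1$:** On a block of size at least two, every norm not proportional to $\ell_1$ has floor $\Omega(1/\delta)$ as $\delta\to0$. This includes all three norms in the ablation of Zhou et al.: Frobenius, spectral and nuclear.
- **Failure of Hyperparameter Transfer:** For small $\delta$ and $L\eta\le\epsilon\le cL\eta/\delta$, Adam drives the gradient to zero on every $L$-smooth objective bounded below. With the same hyperparameters, BAS has a large periodic orbit on a quadratic in $\mathbb R^2$.

**Paper Organization.** Section 2 describes the mechanism, Section 3 states the bounds, and Section 4 treats hyperparameter transfer. Appendix A discusses related work. Appendices B–D contain the proofs.

## 2. The Pumping Mechanism

### 2.1. Problem Setup

We minimize $f:\mathbb R^d\to\mathbb R$. The coordinates are divided into $N$ blocks of sizes $d_1,\dots,d_N$, and block $i$ carries a norm $\rho_i$. Write $\delta=1-\beta_1$. Starting from $m^0=0$, $v^0=0$ and $x^1$, the recursion for $t\ge1$ is
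$$
\begin{aligned}
&g^t=\nabla f(x^t),\qquad m^t=\beta_1m^{t-1}+\delta g^t,\qquad v_i^t=\beta_2v_i^{t-1}+(1-\beta_2)\rho_i(g_i^t)^2,\\
&w_i^t=\sqrt{v_i^t}+\epsilon,\qquad \alpha_i^t=\frac{\rho_i(m_i^t)}{w_i^t},\qquad u_i^t=\alpha_i^t\,\mathrm{Sign}(m_i^t),\qquad x^{t+1}=x^t-\eta u^t,
\end{aligned}\tag{1}
$$
with $\mathrm{Sign}(0)=0$. Taking every $\rho_i=\|\cdot\|_2$ gives **BAS** in the form analyzed by Zhou et al.

**Notation.** A block is *matched* if $\rho_i=\|\cdot\|_1/\sqrt{d_i}$. It is *Euclidean* if $\rho_i=\|\cdot\|_2$ and $d_i\ge2$. Singleton blocks of BAS are matched. We write $r$ for the number of coordinates in Euclidean blocks, so that $d-N\le r\le2(d-N)$ for BAS. We set $\ell=L\eta d$ and $d_{\max}=\max_id_i$.

### 2.2. Matched Blocks Dissipate and Euclidean Blocks Need Not

To first order, step $t$ lowers the loss by $\eta\langle g^t,u^t\rangle$. We call $\langle g^t,u^t\rangle$ the *power*. For a matched block, the cumulative power is nonnegative for every gradient sequence (Lemma B.1). Momentum can return energy that it received earlier, but no more.

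For a general block whose signs stay fixed, the power is
$$\frac{\rho(m^t)}{w^t}\Big(\|m^{t-1}\|_1+\frac{\|m^t\|_1-\|m^{t-1}\|_1}{\delta}\Big).\tag{2}$$
Over a loop much shorter than $1/\delta$, the denominator hardly changes and the difference quotient dominates. The total is negative if $\rho(m)$ is larger while $\|m\|_1$ falls than while it rises.

*Example 2.1.* Take $(\beta_1,\beta_2)=(0.9,0.95)$ and a Euclidean block of size 16. Let the momentum alternate between $(49,1,\dots,1)$ and $(8,\dots,8)$. The parenthesis in (2) equals $-512$ and $704$, respectively, and the Euclidean norms are $\sqrt{2416}>49$ and $32$. In the periodic regime the two values of $w$ differ by a factor of at most $0.95^{-1/2}<1.03$. Since $512\cdot49>1.1\cdot704\cdot32$, the mean power is negative.

*Remark 2.2* (Comparison with BA-Muon). Zhou et al. also attach the Frobenius scale to Muon. With exact orthogonalization and an objective depending only on diagonal entries, that method is BAS with a rescaled stepsize. Theorems 3.6(b) and 4.2 therefore apply to it on matrices with at least two rows and two columns.

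## 3. Convergence Analysis

**Assumption 3.1** (Smoothness and lower-boundedness). The gradient $\nabla f$ is $L$-Lipschitz in the Euclidean norm, and $\Delta_f=f(x^1)-\inf f$ is finite.

**Assumption 3.2** (Hyperparameters). We have $\eta,\epsilon>0$, $1/2\le\beta_1\le\beta_2<1$, and $1-\beta_2\ge\delta/C_\alpha^2$ for a fixed $C_\alpha\ge1$.

The usual pair $(0.9,0.95)$ allows $C_\alpha=\sqrt2$. Assumption 3.2 is in force throughout. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $C_\alpha$.

**Theorem 3.3** (Upper bound). *Suppose Assumption 3.1 holds and each block is matched or Euclidean. For $T\ge\sqrt{\Delta_f/(Ld)}/(\eta\delta)$,*
$$\frac1T\sum_{t=1}^T\|\nabla f(x^t)\|_1\le C\Big[D+D^{1/3}\Big(\frac\ell\delta\Big)^{2/3}+\epsilon d\Big],\qquad D=\frac{\Delta_f}{\eta T}+\ell+\frac\ell\delta\sqrt{\frac rd}.$$

**Theorem 3.4** (Lower bound). *Let $d\ge3$ and $\epsilon\le cL\eta$. For every partition there is an $f$ satisfying Assumption 3.1, with bounded gradient, on which BAS started at $x^1=0$ satisfies $f(x^t)\to+\infty$ and*
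$$\liminf_{t\to\infty}\|\nabla f(x^t)\|_1\ge c\,\frac\ell\delta\Big(\delta+\sqrt{\frac rd}\Big)^{1/3}.$$

Define the *floor* $\Phi$ as the supremum of $\limsup_T\frac1T\sum_{t\le T}\|\nabla f(x^t)\|_1$ over all $f$ and $x^1$ satisfying Assumption 3.1. Letting $T\to\infty$ in Theorem 3.3 and using $r\asymp d-N$ gives the main result.

**Corollary 3.5.** *For $d\ge3$, $\epsilon\le cL\eta$, and any partition into $N$ blocks, BAS has*
$$\Phi\asymp\frac{L\eta d}{1-\beta_1}\Big((1-\beta_1)^2+1-\frac Nd\Big)^{1/6}.$$
*In particular, its floor is within a factor $A$ of the floor at $N=d$ only if $1-N/d\le CA^6(1-\beta_1)^2$.*

Even a small fraction of Euclidean coordinates matters, because the energy they create can sustain large gradients in the other coordinates. The next theorem identifies the norms that avoid pumping.

**Theorem 3.6** (Uniqueness of $\ell_1$). *Consider (1) with one block of size $d\ge2$ and norm $\rho$. Constants here may also depend on $\rho$.*

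*(a) If $\rho$ is a multiple of $\|\cdot\|_1$, then $\Phi\le C(L\eta\,\delta^{-2/3}+\epsilon)$.*

*(b) Otherwise there is $\delta_0>0$ with the following property. If $\delta\le\delta_0$ and $\epsilon\le cL\eta/\delta$, there is an $f$ satisfying Assumption 3.1, with bounded gradient, on which the run from $x^1=0$ has $f(x^t)\to+\infty$ and $\liminf_t\|\nabla f(x^t)\|_1\ge cL\eta/\delta$.*

With $\eta=T^{-1/2}$ and exact gradients, the bound of Zhou et al. tends to zero when $\sqrt T(1-\beta_1)\to\infty$. This condition cannot be weakened to $\sqrt T(1-\beta_1)\ge1$.

**Corollary 3.7.** *Fix $d\ge2$, one Euclidean block, and a sufficiently small $\epsilon>0$. Set $\eta=1-\beta_1=T^{-1/2}$. For every large $T$ there is an objective with $L=1$, $\Delta_f\le C$ and $\sup\|\nabla f\|_1\le C$ on which $\frac1T\sum_{t\le T}\|\nabla f(x^t)\|_1\ge c$. The constants may depend on $d$ and $\epsilon$, but not on $T$.*

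## 4. Hyperparameter Transfer on a Quadratic

When $\epsilon$ is large relative to the stepsize, the floor disappears. The required size depends on the norm.

**Proposition 4.1.** *Under Assumption 3.1, $\nabla f(x^t)\to0$ in each of the following cases:*

*(a) all blocks are matched and $\epsilon\ge L\eta\sqrt{d_{\max}}$, which includes Adam with $\epsilon\ge L\eta$;*

*(b) the method is BAS and $\epsilon\ge2L\eta\,d_{\max}/\delta$.*

Theorem 3.6(b) shows that the factor $1/\delta$ in case (b) is necessary. Its objective is nonconvex and built around the trajectory. Pumping also occurs on a simple convex problem.

**Theorem 4.2** (A quadratic cycle). *There are $c,\delta_0>0$ such that the following holds whenever $\delta\le\delta_0$ and $\epsilon\le cL\eta/\delta$. There is a symmetric $2\times2$ matrix $H$ with $cLI\preceq H\preceq LI$ for which one-block BAS on $f(x)=\frac12x^\top Hx$ has a periodic orbit $(x^t,m^t,v^t)$. The mean of $\|\nabla f(x^t)\|_1$ over this orbit is at least $cL\eta/\delta$.*

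For $\epsilon\ge L\eta$, Adam has no periodic orbit on this quadratic other than the minimizer, whatever its initial moments. The two methods therefore differ throughout the range $L\eta\le\epsilon\le cL\eta/\delta$, which widens as momentum increases.

## 5. Conclusion and Future Work

A Euclidean block scale breaks the energy inequality that Adam satisfies. We found the resulting noise-free floor for every partition, up to constants. Switching to the normalized $\ell_1$ norm restores the inequality with the same storage and the same number of scalar reductions.

**Limitations and Future Work.** These are worst-case results for exact gradients and fixed hyperparameters. They do not compare separately tuned rates. The constants are not optimized, so the theorems do not predict a failure at $\beta_1=0.9$ and do not conflict with the experiments of Zhou et al. We do not show that the quadratic cycle is attracting or reachable from zero moments. The sharp floor on convex objectives, and the effect of the $\ell_1$ scale in stochastic training, are not determined here.

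## References

Agarwal, N., Anil, R., Hazan, E., Koren, T., and Zhang, C. Disentangling adaptive gradient methods from learning rates. arXiv:2002.11803, 2020.

Barakat, A. and Bianchi, P. Convergence rates of a momentum algorithm with bounded adaptive step size for nonconvex optimization. *ACML*, 2020.

Bock, S. and Weiß, M. G. Non-convergence and limit cycles in the Adam optimizer. arXiv:2210.02070, 2022.

Chen, L., Liu, B., Liang, K., and Liu, Q. Lion secretly solves constrained optimization: As Lyapunov predicts. *ICLR*, 2024.

Défossez, A., Bottou, L., Bach, F., and Usunier, N. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.

Goujaud, B., Taylor, A., and Dieuleveut, A. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

Karimireddy, S. P., Rebjock, Q., Stich, S. U., and Jaggi, M. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

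Le Gruyer, E. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geometric and Functional Analysis*, 19, 2009.

Maddison, C. J., Paulin, D., Teh, Y. W., O'Donoghue, B., and Doucet, A. Hamiltonian descent methods. arXiv:1809.05042, 2018.

Parshakova, T., Khaled, A., Crawshaw, M., Garrigos, G., and Gower, R. M. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.

Tao, H., Yu, D., Zou, D., and Zhang, L. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.

Toint, Ph. L. Divergence of the ADAM algorithm with fixed-stepsize: a (very) simple example. arXiv preprint, 2023.

Wells, J. C. Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*, 8, 1973.

Zhou, Y., Zhang, M., Zhang, J., Cai, X., and Pu, S. BAS: Bridging Adam and SignSGD for memory-efficient LLM training. *ICML*, 2026.

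# A. Related Works

### A.1. Upper Bounds and Energy Methods

The closest result is Theorem 3.4 of Zhou et al. (2026). Without noise, it bounds the long-run mean of $\|\nabla f\|_1^2$ by a quantity of order $dN(C_g+\epsilon)(1+C_g/\epsilon)\,\ell/\delta$, where $C_g$ bounds the gradient. Défossez et al. (2022) obtain a $1/\delta$ dependence for stochastic Adam with bounded gradients. Neither gives a lower bound.

Lemma B.1 and Proposition 4.1(a) are block versions of the Lyapunov argument of Barakat & Bianchi (2020). The principle that a momentum update should be the gradient of a kinetic energy appears in Maddison et al. (2018) and Chen et al. (2024). Scaling a sign by the $\ell_1$ norm is standard (Karimireddy et al., 2019), and combining one method's magnitude with another's direction is known as grafting (Agarwal et al., 2020). Our contribution is the exact cost of violating the kinetic-energy principle in BAS. The case $N=d$ serves as the reference point.

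### A.2. Lower Bounds and Cycles

Two ingredients of our lower bound have precedents. Toint (2023) uses interpolation to keep the gradient constant along Adam's iterates. Tao et al. (2026) use rotating gradients that cancel in the momentum to bound the complexity of Signum and Muon. We add the pump of Lemma C.2 and use its output to sustain the rotation, which produces the dependence on the partition.

Bock & Weiß (2022) find two-cycles of Adam for small $\epsilon$. Goujaud et al. (2023) construct heavy-ball cycles on nonquadratic strongly convex functions. Parshakova et al. (2026) give failures of signed momentum and Muon on nonsmooth convex functions. The cycle in Theorem 4.2 is on a quadratic and persists at hyperparameters for which Adam converges.

# B. Proofs of the Upper Bounds

We use three elementary facts, valid for any norms and any gradient sequence.

- **(F1)** $\alpha_i^t\le C_\alpha$. As in Lemma C.4 of Zhou et al., Jensen's inequality gives $\rho_i(m_i^t)^2\le\sum_{j\le t}\delta\beta_1^{t-j}\rho_i(g_i^j)^2\le C_\alpha^2v_i^t$.
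- **(F2)** $w_i^t\ge\sqrt{\beta_2}\,w_i^{t-1}\ge\sqrt{\beta_1}\,w_i^{t-1}$. Also, $\beta_1^{1/\delta}\ge1/4$.
- **(F3)** If $w_i$ has period $n\le5/\delta$, then (F2) gives $w_i^t/w_i^j=1+\mathcal O(n\delta)$ for all $t,j$.

Smoothness gives
$$f(x^{T+1})\le f(x^1)-\eta\sum_{t\le T}\langle g^t,u^t\rangle+\frac{L\eta^2}2\sum_{t\le T}\|u^t\|_2^2.\tag{3}$$
Set $g^t=m^t=0$ for $t\le0$. Unrolling the momentum gives
$$g^t-m^t=\sum_{j=1}^t\beta_1^{t-j+1}(g^j-g^{j-1}).\tag{4}$$

**Proof of Theorem 3.3.** Write $\operatorname{avg}$ for the average over $1\le t\le T$. By (F1), $\|g^{t+1}-g^t\|_2\le\ell_0:=C_\alpha L\eta\sqrt d$ for $t\ge1$. The condition on $T$ gives $\|g^1\|_2\le\sqrt{2L\Delta_f}\lesssim\ell_0\delta T$. Using (4) for the second estimate, we obtain
$$\operatorname{avg}\beta_2^{t/2}\|g^1\|_2\lesssim\ell_0,\qquad\operatorname{avg}\|g^t-m^t\|_2\lesssim\ell_0/\delta.\tag{5}$$

*Step 1: total dissipation.* On a Euclidean block,
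$$\langle g_i^t,u_i^t\rangle\ge\alpha_i^t\|m_i^t\|_1-C_\alpha\|g_i^t-m_i^t\|_1.$$
The last terms sum over these blocks to at most $C_\alpha\sqrt r\,\|g^t-m^t\|_2$. On matched blocks we apply Lemma B.1 below. Then (3) and (5) give
$$\operatorname{avg}\sum_i\alpha_i^t\|m_i^t\|_1\lesssim D.\tag{6}$$

*Step 2: Euclidean blocks.* Define
$$(E_i^t)^2=(1-\beta_2)\sum_{j=1}^t\beta_2^{t-j}\|g_i^j-m_i^t\|_2^2.$$
Minkowski's inequality gives $w_i^t\le\|m_i^t\|_2+E_i^t+\epsilon$. Multiplying by $\|m_i^t\|_1/w_i^t\le C_\alpha\sqrt{d_i}$ yields
$$\|m_i^t\|_1\le\alpha_i^t\|m_i^t\|_1+C_\alpha\sqrt{d_i}\,(E_i^t+\epsilon).$$
Since $\|g^j-m^t\|_2\le\|g^t-m^t\|_2+(t-j)\ell_0$, Cauchy–Schwarz gives
$$\sum_{i\text{ Euclidean}}\sqrt{d_i}\,E_i^t\le\sqrt r\Big(\|g^t-m^t\|_2+\frac{\sqrt2\,\ell_0}{1-\beta_2}\Big).$$
By (5) and (6), $\operatorname{avg}\sum_{i\text{ Euclidean}}\|g_i^t\|_1\lesssim D+\epsilon d$.

*Step 3: matched blocks.* We use a Landau–Kolmogorov type interpolation. Fix an integer $1\le k\le1/\delta$ and set
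$$\bar g^t=\frac1k\sum_{j=t-k+1}^tg^j,\qquad\zeta^t=g^t-\bar g^t.$$
Then $\|\zeta^t\|_2\le k\ell_0+\|g^1\|_2\mathbf 1_{t<k}$, and
$$k\delta\,\bar g^t=m^t+\delta\sum_{j=t-k+1}^{t-1}m^j-\beta_1m^{t-k}.$$
The absolute values of these coefficients sum to at most 3.

Fix a matched block and drop its index. By (F2), $w^t\ge w^j/2$ for $\max(1,t-k)\le j\le t$. Jensen's inequality therefore gives
$$Q:=\operatorname{avg}\frac{\rho(\bar g^t)^2}{w^t}\le\frac{18}{(k\delta)^2}\operatorname{avg}\frac{\rho(m^t)^2}{w^t}.\tag{7}$$
For a sequence $y$, let $V^t[y]^2=(1-\beta_2)\sum_{j=1}^t\beta_2^{t-j}\rho(y^j)^2$. By (F2),
$$\operatorname{avg}\frac{V^t[\bar g]^2}{w^t}\le\frac{1-\beta_2}{1-\sqrt{\beta_2}}\,Q\le2Q.$$
The triangle inequality and $z\le w/2+z^2/(2w)$ give
$$w^t\le\epsilon+\frac{w^t}2+\frac{V^t[\bar g]^2}{2w^t}+V^t[\zeta],\qquad\rho(g^t)\le\frac{w^t}2+\frac{\rho(\bar g^t)^2}{2w^t}+\rho(\zeta^t).$$
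Combining them,
$$\operatorname{avg}\rho(g^t)\le\epsilon+\tfrac32Q+\operatorname{avg}\big(V^t[\zeta]+\rho(\zeta^t)\big).$$

Multiply by $\sqrt{d_i}$ and sum over matched blocks. Since $\rho_i\le\|\cdot\|_2$, the terms involving $\zeta$ at time $t$ total at most $C\sqrt d\,(k\ell_0+\beta_2^{t/2}\|g^1\|_2)$. Also, $\sqrt{d_i}\,\rho_i(m_i^t)^2/w_i^t=\alpha_i^t\|m_i^t\|_1$. Hence (5)–(7) give
$$\operatorname{avg}\sum_{i\text{ matched}}\|g_i^t\|_1\lesssim\frac D{(k\delta)^2}+k\ell+\epsilon d.$$
Take $k=\lfloor\min\{(D/(\ell\delta^2))^{1/3},1/\delta\}\rfloor$, which is at least 1 because $D\ge\ell$. Adding Step 2 proves the theorem. ∎

**Lemma B.1** (Dissipation). *For a matched block and any gradient sequence,*
$$\sum_{t\le T}\langle g_i^t,u_i^t\rangle\ge\frac34\sum_{t\le T}\alpha_i^t\|m_i^t\|_1.$$
*The same inequality holds over one period of a periodic orbit.*

*Proof.* Drop the block index and put $K_t=\rho(m^t)^2/w^t$. We have $\delta\langle g^t,\mathrm{Sign}(m^t)\rangle\ge\|m^t\|_1-\beta_1\|m^{t-1}\|_1$. With (F2), this gives
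$$\frac{\delta}{\sqrt{d_i}}\langle g^t,u^t\rangle\ge K_t-\beta_1^{3/4}\sqrt{K_tK_{t-1}}\ge K_t-\beta_1^{3/4}\,\frac{K_t+K_{t-1}}2.$$
Sum over $t$, using $K_0=0$ or periodicity, and note that $1-\beta_1^{3/4}\ge\frac34\delta$. ∎

**Proof of Proposition 4.1.** Let $U_T^2=\sum_{t\le T}\|u^t\|_2^2$.

In case (a), $\alpha_i\|m_i\|_1=\sqrt{d_i}\,\alpha_i^2w_i\ge L\eta\|u_i\|_2^2$. Lemma B.1 and (3) give
$$f(x^{T+1})\le f(x^1)-\tfrac14L\eta^2U_T^2.$$
Applied over a period, this also shows that every periodic orbit has $u\equiv0$, and hence $m\equiv g\equiv0$.

In case (b), $\langle m^t,u^t\rangle\ge\epsilon\|u^t\|_2^2/d_{\max}$. Young's convolution inequality applied to (4) gives
$$\Big(\sum_{t\le T}\|g^t-m^t\|_2^2\Big)^{1/2}\le\frac{\|g^1\|_2+L\eta U_T}\delta.$$
By (3) and Cauchy–Schwarz,
$$f(x^{T+1})\le f(x^1)-\frac\eta\delta\Big(\frac{L\eta}2U_T^2-\|g^1\|_2U_T\Big).$$

In both cases $U_T$ and $f(x^T)$ stay bounded. Since $\|\nabla f\|_2^2\le2L(f-\inf f)$, the gradients and the $w_i^t$ are bounded too. Thus $u^t\to0$ implies $m^t\to0$, and (4) gives $g^t\to0$. ∎

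# C. Proofs of the Lower Bounds

We prescribe an eventually periodic gradient sequence, run (1) on it from $x^1=0$, and then find an objective with those gradients. Lemma C.1 supplies the objective, and Lemma C.2 supplies blocks with negative power. Both are proved after their applications.

Write $P=\lim_T\frac1T\sum_{t\le T}\langle g^t,u^t\rangle$. In every construction below, $(m^t,v^t)$ approaches a periodic sequence geometrically. So does $u^t$, because each block is a singleton or has constant signs. We call this limit the *periodic regime*. The time $t_0$ is always taken sufficiently large.

**Proof of Theorem 3.6.** Multiplying $\rho$ by a constant only rescales $\epsilon$, so (a) is Theorem 3.3 with $r=0$.

For (b), use Lemma C.2 with $a=\kappa L\eta/\delta$ and take $\mathbf e=\mathbf s/\sqrt d$. Then $P<0$ and $\|g^{t+1}-g^t\|_2\le C\kappa L\eta$. Lemma C.1 applies once the constant $\kappa$ is small enough. ∎

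**Proof of Theorem 3.4.** Let $\delta_0$ come from Lemma C.2 for the Euclidean norm on $\mathbb R^2$. To *pump* a Euclidean block with amplitude $a$, copy that two-dimensional gradient sequence onto $\lfloor d_i/2\rfloor$ disjoint pairs. Give any remaining coordinate gradient zero. Each pair then behaves as a block of size two with stabilizer $\epsilon/\sqrt{\lfloor d_i/2\rfloor}$.

Pumping all Euclidean blocks uses at least $r/3$ pairs. It contributes at most $-cra$ to $P$ and at most $C\sqrt r\,a\delta$ to $\|g^{t+1}-g^t\|_2$. Below, $\kappa$ is a small constant and $\epsilon\le\kappa L\eta$.

*Case 1: $\delta>\delta_0$.* The required bound has order $\ell$. Take $g^t=\kappa L\eta\mathbf 1_d$. All scales tend to limits in $[1/2,1]$, so $P\le\kappa\ell$. Apply Lemma C.1 with $\mathbf e=\mathbf 1_d/\sqrt d$ and $c_1=1/3$.

*Case 2: $\delta\le\delta_0$ and $r\ge d/2$.* Pump with $a=\kappa L\eta/\delta$ and give singletons gradient zero. Apply Lemma C.1 with $\mathbf e$ proportional to the constant sign vector. Eventually $\|g^t\|_1\gtrsim ra\gtrsim\ell/\delta$.

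*Case 3: $\delta\le\delta_0$ and $r<d/2$.* There are $d-r\ge3$ singletons. Form $\lfloor(d-r)/3\rfloor\ge d/10$ *load* pairs from them. Call the remaining singletons, at least $d/6$ in number, the *clock*.

Give each clock coordinate the constant gradient $\kappa L\eta$, and let $\mathbf e$ be the normalized indicator of the clock. The clock contributes at most $\kappa\ell$ to $P$. Condition (i) of Lemma C.1 holds with $c_1=1/(3\sqrt6)$.

If $r>0$, pump with $a=\kappa L\eta\sqrt{d/r}/\delta$. The pumps contribute at most $-c\kappa(\ell/\delta)\sqrt{r/d}$ to $P$.

Give each load pair the gradient $G(\cos\phi_t,\sin\phi_t)$, where
$$\phi_t=\frac{2\pi(t-t_0)_+}k,\qquad k=\Big\lceil\frac3\delta\Big(\delta+\sqrt{\frac rd}\Big)^{1/3}\Big\rceil,\qquad G=\kappa'L\eta k,$$
and $\kappa'\le\kappa$. Note that $3\delta^{-2/3}\le k\le5/\delta$.

In the periodic regime, a load coordinate satisfies
$$|m^t|\le\frac{G\delta}{|1-\beta_1e^{-2\pi\mathrm i/k}|}\le Gk\delta,\qquad|m^t-m^{t-1}|\le2\delta G.$$
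Since $g^t=m^t+\frac{\beta_1}\delta(m^t-m^{t-1})$, averaging over a period gives
$$0\le\operatorname{mean}g^tm^t=\operatorname{mean}(m^t)^2+\frac{\beta_1}{2\delta}\operatorname{mean}(m^t-m^{t-1})^2\le3G^2(k\delta)^2.$$
The mean of $v^t$ is $G^2/2$, so $w_*=\max_tw^t\ge G/\sqrt2$. By (F3), the mean power of this coordinate is at most
$$\frac{3G^2(k\delta)^2+Ck\delta\cdot G^2k\delta}{w_*}\lesssim G(k\delta)^2\lesssim\kappa'L\eta\Big(1+\frac1\delta\sqrt{\frac rd}\Big).$$

Adding the three parts, we get $\|g^{t+1}-g^t\|_2\le C\kappa L\eta\sqrt d$ and
$$P\le(\kappa+C\kappa')\ell+(C\kappa'-c\kappa)\frac\ell\delta\sqrt{\frac rd}.$$
Choose $\kappa$ small and then $\kappa'$ much smaller, so that Lemma C.1 applies. The load gives $\|g^t\|_1\ge Gd/10\gtrsim k\ell$, as required. ∎

**Lemma C.1** (Realization). *For $c_1\in(0,1]$, put $c_2=c_1^3/(16C_\alpha)$. Let $g^t$ be constant for $1\le t\le t_0$ and eventually periodic. Suppose that $u^t$ approaches a periodic sequence geometrically and that:*

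*(i) for some unit vector $\mathbf e$, $\langle\mathbf e,u^t\rangle$ is positive for all $t$ and at least $c_1\sqrt d$ for $t\ge t_0$;*

*(ii) $\|g^{t+1}-g^t\|_2\le c_2L\eta\sqrt d$ for all $t\ge1$;*

*(iii) $P<c_2\ell$.*

*Then some $f$ satisfying Assumption 3.1, with bounded gradient, has $\nabla f(x^t)=g^t$ for all $t$ and $f(x^t)\to+\infty$.*

*Proof.* We use the extension theorem of Wells (1973) and Le Gruyer (2009). Values $\varphi(x)$ and vectors $G(x)$ on a subset of $\mathbb R^d$ are the values and gradients of a function on $\mathbb R^d$ with $M'$-Lipschitz gradient if, for all $x,y$ in the subset,
$$\varphi(y)\le\varphi(x)+\tfrac12\langle G(x)+G(y),y-x\rangle+\tfrac{M'}4\|x-y\|_2^2-\tfrac1{4M'}\|G(x)-G(y)\|_2^2.$$
This condition holds with $M'=5M$ whenever, for all $x,y$,
$$|\varphi(y)-\varphi(x)-\langle G(x),y-x\rangle|\le M\|x-y\|_2^2,\qquad\|G(x)-G(y)\|_2\le M\|x-y\|_2.\tag{8}$$

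Set $h=c_1\eta\sqrt d$, $B=C_\alpha/c_1$, $\lambda=L/(16B)$ and $z_t=-\langle\mathbf e,x^t\rangle$. The $z_t$ increase strictly from $z_1=0$, by at least $h$ per step from $t_0$ on. Steps have length at most $Bh$, and gradient increments have norm at most $\lambda h$. Define
$$f_1=0,\qquad f_{t+1}=f_t+\langle g^t,x^{t+1}-x^t\rangle+\lambda h^2\mathbf 1_{t\ge t_0}.$$

For $j<t$, let $q$ count the indices in $[j,t)$ that are at least $t_0$. Then $qh\le\|x^t-x^j\|_2$, and all gradients between times $j$ and $t$ are within $q\lambda h$ of $g^j$. Indices before $t_0$ contribute nothing to the Taylor remainder, so
$$|f_t-f_j-\langle g^j,x^t-x^j\rangle|\le q^2B\lambda h^2+q\lambda h^2\le2B\lambda\|x^t-x^j\|_2^2.$$
Exchanging $j$ and $t$ adds at most $\lambda\|x^t-x^j\|_2^2$. Thus (8) holds with $M=3B\lambda$.

The increments of $f_t$ and $z_t$ approach periodic sequences geometrically. Their limiting means are positive by (iii) and (i). Let $\nu>0$ be the ratio of these means. The data $(f_t-\nu z_t,\ g^t+\nu\mathbf e)$ at the points $x^t$ are then bounded and still satisfy (8).

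Add the data $(0,0)$ at every point whose distance from $\{x^t\}$ is at least $R$. For large $R$, boundedness ensures that (8) continues to hold. The extension $F$ has a $15B\lambda$-Lipschitz gradient. Both $F$ and $\nabla F$ are bounded, since each point either carries zero data or lies within $R$ of an iterate.

Finally, define $\psi$ by $\psi(0)=0$ and $\psi'(z)=\min\{\nu,(\nu+B\lambda z)_+\}$. It is bounded below and equals $\nu z$ for $z\ge0$. The function $f(x)=F(x)+\psi(-\langle\mathbf e,x\rangle)$ has all the stated properties. ∎

**Lemma C.2** (The pump). *Let $\rho$ be a norm on $\mathbb R^{d_0}$, $d_0\ge2$, that is not a multiple of $\|\cdot\|_1$. There are a sign vector $\mathbf s\in\{\pm1\}^{d_0}$ and constants $c,C,\delta_0>0$, depending on $\rho$, with the following property. For $\delta\le\delta_0$, $a>0$ and $t_0\ge C/\delta$, there is a gradient sequence, constant up to $t_0$ and eventually periodic, such that for every $\epsilon\le a$:*

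*(i) $\mathrm{Sign}(m^t)=\mathbf s$ for all $t\ge1$, and $\alpha^t\ge c$ for $t\ge t_0$;*

*(ii) $\|g^{t+1}-g^t\|_2\le Ca\delta$ for all $t\ge1$, and eventually $\|g^t\|_1\ge ca$;*

*(iii) $P\le-ca$.*

*Proof.* The $\ell_1$ unit sphere is connected and has finitely many facets. Hence $\rho$ is nonconstant on the relative interior of some facet. Let $\mathbf s$ be the sign vector of that facet. By convexity, its relative interior contains points $p,q$ such that $\rho$ increases strictly along the segment from $p$ to $q$. Define
$$\mu(\theta)=(2+\sin\theta)\Big(\frac{1+\cos\theta}2\,p+\frac{1-\cos\theta}2\,q\Big).$$
This smooth loop lies in the open orthant of $\mathbf s$, and $\mu'$ never vanishes. We have $\|\mu\|_1=2+\sin\theta$ and $\rho(\mu)=(2+\sin\theta)\chi(\cos\theta)$ with $\chi$ strictly decreasing. Therefore
$$\oint\rho(\mu)\,\mathrm d\|\mu\|_1=2\int_0^{2\pi}\chi(\cos\theta)\cos\theta\,\mathrm d\theta=:-J<0.$$

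Let $\tau$ be a small constant, and set $\delta_0=\tau^2$ and $n=\lceil\tau/\delta\rceil$. Then $1/n\le\tau\le n\delta\le2\tau$. Put $\theta_t=0$ for $t\le t_0$, and afterwards
$$\theta_t-\theta_{t-1}=\frac{2\pi}n\min\Big\{1,\frac{t-t_0}n\Big\}.$$
With $\mu_t=\mu(\theta_t)$, prescribe
$$g^t=a\mu_{t-1}+\frac a\delta(\mu_t-\mu_{t-1}).$$
Then $m^t=a(\mu_t-\beta_1^t\mu(0))$.

The first and second differences of $\mu_t$ are $\mathcal O(1/n)$ and $\mathcal O(1/n^2)$. Hence $\|g^t\|_2=\mathcal O(a/\tau)$, $w^t=\mathcal O(a/\tau)$, and $\|g^{t+1}-g^t\|_2=\mathcal O(a\delta/\tau^2)$. For $t\ge t_0+n$, the nonvanishing of $\mu'$ gives $\|g^t\|_1\ge a(c'/\tau-3)$, with $c'>0$ independent of $\tau$. These estimates prove (i) and (ii) once $\tau$ is fixed and small.

In the periodic regime, (2) and (F3) show that the power summed over a period equals
$$\frac{a^2}{\delta\max_tw^t}\Big(\sum_t\rho(\mu_t)\big(\|\mu_t\|_1-\|\mu_{t-1}\|_1\big)+\mathcal O(n\delta)\Big)=\frac{a^2}{\delta\max_tw^t}\big(-J+\mathcal O(\tau)\big).$$
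For small $\tau$ the last bracket is at most $-J/2$. Dividing by $n$ proves (iii). ∎

**Proof of Corollary 3.7.** Follow the proof of Theorem 3.6(b). Now $a=\kappa$ is constant, and we may take $t_0,n=\mathcal O(1/\delta)$. The increments of $f_t$ and $z_t$ are $\mathcal O(\eta)$, and $\nu=\mathcal O(1)$. After $t_1=t_0+n$, these increments differ from their periodic limits by $\mathcal O(\eta\beta_2^{(t-t_1)/2})$.

It follows that $|f_t-\nu z_t|=\mathcal O(\eta/\delta)=\mathcal O(1)$. Thus $R$, $\sup|F|$, $\sup\|\nabla F\|_2$ and $|\inf\psi|$ are bounded independently of $T$. Finally, $\|g^t\|_1\ge ca$ for all $t\ge t_1=\mathcal O(\sqrt T)$. ∎

# D. Proof of the Quadratic Cycle

In the orbit we construct, the first momentum coordinate is nearly a harmonic oscillator. The sign of the second coordinate stiffens the restoring force on the way back to zero, as in the pumping of a swing. A Lyapunov–Schmidt type fixed-point argument balances this gain against damping exactly.

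**Proof of Theorem 4.2.** Let $n$ be a multiple of 4, and set
$$\omega=\pi/n,\qquad\gamma=\delta/\omega,\qquad\theta_t=\omega(t-\tfrac12).$$
The notation $o(\cdot)$ refers to $\gamma\to0$ and $n\to\infty$, uniformly in all other choices.

We work with antiperiodic sequences, meaning $z_{t+n}=-z_t$. Write
$$\partial z_t=\frac{z_t-z_{t-1}}\omega,\qquad\mathcal Dz_t=\frac{z_{t+1}-2z_t+z_{t-1}}{\omega^2},\qquad(z,z')=\omega\sum_{t=1}^nz_tz'_t.$$
We use the norms $\|z\|_{L^1}=\omega\sum_{t=1}^n|z_t|$ and $\|z\|_{C^1}=\max|z_t|+\max|\partial z_t|$.

The sequences $\mathsf S_t=\sin\theta_t$ and $\mathsf C_t=\cos\theta_t$ are annihilated by $\mathcal D+\lambda_0$, where $\lambda_0=(2-2\cos\omega)/\omega^2\to1$. The intended signs are $s_t=\mathrm{Sign}(\sin\theta_t)$ and $s_t'=\mathrm{Sign}(\sin(\theta_t+\pi/4))$.

*Step 1: the equations.* Fix $\epsilon'\in(0,1]$. Given antiperiodic $p,y$ and a number $h\ge0$, put
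$$m^t=(p_t,hy_t),\qquad g^t=m^{t-1}+\partial m^t/\gamma.$$
These satisfy the momentum recursion. Let $v$ be the periodic solution of the second-moment recursion, and define
$$w^t=\sqrt{v^t}+\epsilon',\qquad q_t=w^0/w^t,\qquad R_t=q_t\|m^t\|_2.$$
By (F2) and (F3),
$$q_t=1+\mathcal O(\gamma),\qquad q_{t+1}-q_t\le(\tfrac12+o(1))\gamma\omega.\tag{9}$$
We will find $p,y,h$ and numbers $\Lambda,b$ such that
$$\mathcal Dp+\gamma\partial p=-\Lambda R\,(s+hb\,s'),\qquad\mathcal Dy+\gamma\partial y=-\Lambda R\,(b\,s+s').\tag{10}$$

Let $\mathcal K$ be the compact convex set of triples $(p,y,h)$ with
$$p_0=\mathsf S_0,\quad p_1=\mathsf S_1,\quad\|p-\mathsf S\|_{C^1}\le\sqrt\gamma,\quad\max|y_t|\le C_0,\quad0\le h\le\gamma^{2/3}.$$
The absolute constant $C_0$ is chosen in Step 3. On $\mathcal K$, the difference $p-\mathsf S$ vanishes at $t=1$ and $t=n$. Its derivative bound therefore gives $p_t\ge\mathsf S_t/2$ for $1\le t\le n$, so $\mathrm{Sign}(p)=s$. Moreover,
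$$0\le\sqrt{p_t^2+h^2y_t^2}-|p_t|\le\min\Big\{|hy_t|,\frac{h^2y_t^2}{|p_t|}\Big\}\le|hy_t|^{7/4}|p_t|^{-3/4}.$$
The last sequence has $L^1$ norm $\mathcal O(\gamma^{7/6})$. Hence
$$\|Rs-qp\|_{L^1}=o(\gamma),\qquad R_t=|\mathsf S_t|+o(1).\tag{11}$$
We now define a continuous map $(p,y,h)\mapsto(\tilde p,\tilde y,\tilde h)$ of $\mathcal K$ into itself.

*Step 2: the first coordinate.* Put
$$F=-\gamma\partial p-\lambda_0(Rs-p)-\xi Rs-ARs',$$
and choose the numbers $\xi,A$ so that $(F,\mathsf S)=(F,\mathsf C)=0$. By (11),
$$(Rs,\mathsf S)\to\tfrac\pi2,\qquad(Rs,\mathsf C)\to0,\qquad(Rs',\mathsf C)\to\tfrac12,\qquad(Rs',\mathsf S)=\mathcal O(1).$$
This linear system therefore has a unique solution, and $\xi,A=\mathcal O(\gamma)$. Since $(\mathsf S,\mathsf C)=0$, its second equation reads
$$\tfrac12A=-\tfrac\pi2\gamma-(q\mathsf S,\mathsf C)+o(\gamma).$$
Summation by parts and (9) give
$$(q\mathsf S,\mathsf C)=-\frac\omega{2\sin\omega}\sum_{t=1}^{n-1}(q_{t+1}-q_t)\sin^2(\omega t)\ge-\Big(\frac\pi8+o(1)\Big)\gamma.$$
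Hence $-C\gamma\le A\le-2\gamma$.

Set $\Lambda=\lambda_0+\xi$. For $0\le t\le n+1$, define
$$\tilde p_t=\mathsf S_t+\frac{\omega^2}{\sin\omega}\sum_{j=1}^{t-1}\sin(\theta_t-\theta_j)F_j.$$
The sum vanishes at $t=0,1$ and, by orthogonality, at $t=n,n+1$. Thus $\tilde p$ extends antiperiodically. It solves $(\mathcal D+\lambda_0)\tilde p=F$, and $\|\tilde p-\mathsf S\|_{C^1}\le C\|F\|_{L^1}=\mathcal O(\gamma)$.

*Step 3: the second coordinate.* An antiperiodic sequence satisfies $z_t=-\frac\omega2\sum_{j=t+1}^{t+n}\partial z_j$. Applying this twice shows that $\mathcal D^{-1}$ is bounded from $L^1$ to $C^1$, uniformly in $n$. A Neumann series gives $(\mathcal D+\gamma\partial)^{-1}=\mathcal D^{-1}+\mathcal O(\gamma)$ in the same operator norm.

Let $Y^{(1)}$ and $Y^{(2)}$ be the images of $-\Lambda Rs$ and $-\Lambda Rs'$ under $(\mathcal D+\gamma\partial)^{-1}$. By (11) and convergence of Riemann sums, they are $o(1)$-close in $C^1$ to the samples of $\sin\theta$ and $Y(\theta)$, respectively. Here $Y$ is the $\pi$-antiperiodic $C^1$ function with $Y''=-|\sin\theta|$ on $(-\pi/4,3\pi/4)$. Integration by parts gives
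$$2Y(3\pi/4)=\int_{-\pi/4}^{3\pi/4}\Big(\theta-\frac\pi4\Big)|\sin\theta|\,\mathrm d\theta=\frac\pi2(\sqrt2-1).$$

Choose $b$ so that $\tilde y=bY^{(1)}+Y^{(2)}$ satisfies
$$\tilde y_{3n/4}+\tilde y_{3n/4+1}=0.\tag{12}$$
Then $b\to b_*=-\frac\pi4(2-\sqrt2)\in(-\frac12,-\frac25)$, and $\tilde y$ is $o(1)$-close in $C^1$ to the samples of $Y_*=b_*\sin+Y$. Set $C_0=1+\max|Y_*|$ and
$$\tilde h=\frac A{\Lambda b}\in[\gamma,C\gamma].$$

For small $\gamma$ and large $n$, this defines a continuous self-map of $\mathcal K$. Brouwer's theorem gives a fixed point, and the fixed point solves (10).

The function $Y_*$ vanishes at $-\pi/4$ and $3\pi/4$. Between them it is strictly concave, because $Y_*''=-|\sin\theta|-b_*\sin\theta$ and $|b_*|<1$. It is therefore positive there, with nonzero slopes at both endpoints. Closeness in $C^1$ and (12) now give $\mathrm{Sign}(y)=s'$.

*Step 4: recovering the orbit.* Let
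$$H_0=\begin{pmatrix}1&hb\\hb&h\end{pmatrix},\qquad x^t=H_0^{-1}g^t.$$
The eigenvalues of $H_0$ lie in $[\gamma/4,2]$. By (10),
$$\delta(g^{t+1}-g^t)=\omega^2(\mathcal Dm+\gamma\partial m)^t=-\omega^2\Lambda w^0\,\frac{\|m^t\|_2}{w^t}\,H_0\,\mathrm{Sign}(m^t).$$
Thus $(x^t,m^t,v^t)$ is a periodic BAS orbit with Hessian $H_0$, stabilizer $\epsilon'$, and stepsize $\eta'=\Lambda w^0\delta/\gamma^2$.

Fix a sufficiently small absolute constant $\gamma_0$. For every small $\delta$, choose $n$ so that $\gamma\in[\gamma_0,2\gamma_0]$. The first coordinate of $g^t$ is $(\cos\theta_t+o(1))/\gamma$, and the second is $\mathcal O(1)$. Hence the mean of $\|g^t\|_1$ is at least 1. The mean of $v^t$ equals the mean of $\|g^t\|_2^2$, so (9) gives $w^0\asymp1$. Consequently $c_3\delta\le\eta'\le C_3\delta$, with constants independent of $\epsilon'$.

Finally, take $\epsilon'=2C_3\delta\epsilon/(L\eta)$, which is at most 1 under the theorem's hypothesis. Multiply $x$ by $\eta/\eta'$, and multiply $g$, $m$ and $w$ by $L\eta/(2C_3\delta)$. The result is a periodic orbit with stepsize $\eta$, stabilizer $\epsilon$, and Hessian
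$$H=\frac{L\eta'}{2C_3\delta}H_0.$$
This matrix satisfies $cLI\preceq H\preceq LI$, and the mean of $\|\nabla f(x^t)\|_1$ over the orbit is at least $L\eta/(2C_3\delta)$. ∎
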